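# Learning Stability Certificates Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a stability certificate from trajectories either assume a structured model or template, or need a number of samples exponential in the state dimension $p$. We show that neither is necessary. For every exponentially stable system with fixed stability and smoothness constants, $p^{O(1)}$ noisy trajectories of bounded length yield a Lyapunov function and a contraction metric. Both are valid for all time, from all but an $e^{-\Omega(p)}$ fraction of initial conditions. For Lipschitz systems that admit a certificate with margin $\gamma$, we show that the minimax number of trajectories in high dimension is $(\gamma^2p)^{\Theta(1/\gamma^2)}$. At that sample size the violation probability falls from a constant to $e^{-\Theta(\gamma^2p)}$. Removing the last violations takes exponentially many trajectories.

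## 1 Introduction

Lyapunov functions and contraction metrics prove that a dynamical system is stable. When the dynamics are unknown, these certificates must be learned from trajectories. Boffi, Tu, Matni, Slotine and Sindhwani [5] asked how many trajectories are needed before the learned certificate fails on only a prescribed fraction of initial conditions.

For a template with $q$ effective parameters, they bounded this fraction by $\tilde O(q/n)$, provided some member of the template fits the $n$ training trajectories. That leaves the dependence on dimension open, because converse theorems do not supply a small template, and generic approximation arguments give $q$ exponential in $p$. Their guarantee for all states outside a ball of radius $\zeta$ costs a further factor $\zeta^{-2p}$. They also left open noisy data, joint learning of a model and a certificate, and lower bounds.

**Contributions.** We answer their question with no template and no parametric model.

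- Polynomially many noisy, finite-length trajectories give a Lyapunov function and a contraction metric valid *for all time* on all but an exponentially small set of initial conditions (Theorem 5.1). The procedure is sound even if the true system is unstable.
- For Lipschitz dynamics we treat general certificate conditions, and for Lyapunov functions we determine the optimal exponent up to a constant (Theorems 4.1 and 4.2). The polynomial bound persists under process noise (Theorem 4.3).
- The exceptional set cannot be removed with subexponential data (Theorem 4.2 and Proposition 5.2).

These results concern the amount of data. We do not claim that the learning program can be solved in polynomial time.

## 2 Related Work

**Learning certificates from data.** The bounds of [5] were extended to adversarial disturbances by Zhang et al. [18]. Rickard et al. [16] give bounds in terms of a compression size. Koochakzadeh and Makin [14] obtain minimax rates for a fixed certificate library and an affine predictor class. Each of these results pays for a complexity parameter that is not controlled for general stable systems. Giesl et al. [10] work nonparametrically but use a dense cover of the state space. Grüne [11] obtains networks of polynomial size under a compositional assumption.

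**Learning vector fields.** Minimax rates for nonparametric estimation of differential equations [12, 17] have exponents that deteriorate with the ambient or intrinsic dimension. A certificate needs only a fixed accuracy, but it needs that accuracy along almost every trajectory.

**Lipschitz regression in high dimension.** Hermite truncation learns Lipschitz functions to fixed $L^2$ accuracy from polynomially many Gaussian samples; see Bizeul and Klartag [4] and Adcock et al. [1]. We apply this idea to the flow map. The use of random polynomials for lower bounds also appears in [4], and isoperimetry was used to improve generalization bounds by Bubeck and Sellke [7]. Contraction metrics and infinite horizons require more, namely control of Jacobians in operator norm. For this we use a resolvent weighting from spectral sparsification [2, 3]. Our integral formulas for certificates are the classical converse constructions [9, 13].

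## 3 Moment Matching Framework

### 3.1 Problem Statement

The unknown system is $\dot x=f(x)$ on $\mathbb R^p$, with $p\ge2$, $f(0)=0$ and flow $\varphi^f_t$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb B(r)$ for the ball of radius $r$ about the origin.

**Assumption 3.1 (Initial conditions).** The distribution $\mathcal D$ is uniform on a compact convex set $X$ with $\mathbb B(1/p)\subseteq X\subseteq\mathbb B(1)$. It is the law of $\Psi(z)$, where $z\sim N(0,I/p)$ and $\Psi$ is known, injective and 2-Lipschitz.

The unit ball and its inscribed cube both qualify (Appendix A). We observe $n$ i.i.d. records, each consisting of $\xi_i\sim\mathcal D$ and
$$y_{ij}=\varphi^f_{t_j}(\xi_i)+w_{ij},\qquad t_j=j\Delta,\quad \Delta=T/J,\quad j=1,\dots,J.$$
The noise satisfies $\mathbb E[w_{ij}\mid\xi_i]=0$ and $\mathbb E[\|w_{ij}\|^2\mid\xi_i]\le\sigma^2$. No derivatives are observed. Throughout, $\delta\in(0,1/2]$.

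### 3.2 The Learning Program

Fix test functions $e_1,\dots,e_N$ on $X$ with $\mathbb E e_l^2\le1$. For a vector field $g$, define the moment vector
$$m(g)=\big(\mathbb E[e_l(\xi)\varphi^g_{t_j}(\xi)]\big)_{l\le N,\,j\le J}.$$
Split the data into $\lceil8\log(1/\delta)\rceil$ equal batches, and average $(e_l(\xi_i)y_{ij})_{l,j}$ over each batch. Call $g$ *consistent* if $m(g)$ is within Euclidean distance $\rho$ of more than half of these averages. Given a class of models, we solve
$$\text{find a consistent model } g \text{ and a certificate for } g. \tag{3.1}$$

**Lemma 3.1.** *Suppose $\|\varphi^f_t\|\le B$ on $X$ for $t\le T$, and each batch has at least $4NJ(B^2+\sigma^2)/\rho^2$ records. With probability at least $1-\delta$, $f$ is consistent and every consistent $g$ satisfies $\|m(g)-m(f)\|\le2\rho$.*

Our main test functions are the *Hermite functions* $e_\alpha$: the orthonormal Hermite polynomials of $N(0,I/p)$, composed with $\Psi^{-1}$. There are $\binom{p+k}{k}$ of them with degree $|\alpha|\le k$.

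## 4 Generalization Error Results

A certificate problem consists of a region $\Omega\subseteq\mathbb R^p$, an *arbitrary* set $\mathcal V$ of candidates, and functions $h_V(x,v)$ that are 1-Lipschitz in the velocity $v$. We say that $V$ certifies $g$ with margin $\gamma$ if $h_V(x,g(x))\le-\gamma$ on $\Omega$. As in [5], but requiring strict decrease, we measure
$$\mathsf{err}(V)=\mathbb P_{\xi\sim\mathcal D}\big\{\exists t\in[0,T]:\ x=\varphi^f_t(\xi)\in\Omega,\ h_V(x,f(x))\ge0\big\}.$$

Let $\mathcal F$ be the class of $L$-Lipschitz fields $g$ with $g(0)=0$ whose flows are $\Lambda$-Lipschitz on $X$ for $t\le T$. The flow condition is automatic with $\Lambda=e^{LT}$. Let $\mathcal F_\gamma$ consist of the members of $\mathcal F$ that have a certificate with margin $\gamma$.

### 4.1 Upper bound

**Theorem 4.1.** *Let $LT\ge1$, and set*
$$k=\lceil(60L\Lambda/\gamma)^2\rceil,\qquad J=\lceil LT\sqrt k\rceil,\qquad \rho=\Lambda/k.$$
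*Run (3.1) over $\mathcal F$ with margin $\gamma$, using the Hermite functions of degree at most $k$. Suppose $f\in\mathcal F$ and*
$$n\ge O(1)\binom{p+k}{k}k^2J(1+\sigma^2)\log(1/\delta).$$
*Then, with probability at least $1-\delta$, the program is feasible if $f\in\mathcal F_\gamma$, and every solution satisfies*
$$\mathsf{err}(V)\le 2J\,e^{-p/(2k)}.$$

For example, suppose $f$ is $L$-Lipschitz and incrementally stable, in the sense that $\|\varphi_t(x)-\varphi_t(x')\|\le Me^{-\lambda t}\|x-x'\|$. Let $\mathcal V$ be all positive definite 1-Lipschitz functions, and let $D^+V(x;v)$ be the upper Dini derivative. For $\zeta\le1/e$, take
$$h_V=D^+V(x;v)+\tfrac{\lambda}{2M}V(x),\qquad\Omega=\{\|x\|>\zeta\}.$$
The function $\frac\lambda M\int_0^\infty\|\varphi_t(x)\|\,dt$ is a certificate with margin $\lambda\zeta/(2M)$, and no trajectory from $X$ meets $\Omega$ after time $\lambda^{-1}\log(M/\zeta)$. So $p^{O(1/\zeta^2)}$ trajectories give exponential decrease outside $\mathbb B(\zeta)$, apart from an exponentially small set of initial conditions. Allowing that set replaces the count $q\zeta^{-2p}$ of [5] by a polynomial in $p$.

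Lipschitz constants are unchanged by rescaling the state. Theorem 4.1 therefore also covers networks with initial conditions in $[-1,1]^p$, with distances measured in root mean square.

### 4.2 Lower bounds

Consider the basic Lyapunov problem: $X=\mathbb B(1)$, $\Omega=\{\|x\|\ge1/4\}$, $T=1$, $h_V=D^+V(x;v)$, and $\mathcal V$ as in the example.

**Theorem 4.2.** *There are absolute constants $L,\Lambda,C,c>0$ such that the following holds whenever $\gamma\le c$ and $\gamma^2p\ge C$. Consider any learner, possibly randomized, that sees $n\ge1$ complete noiseless trajectories started from $\mathcal D$.*

*(a) If $n\le(\gamma^2p)^{c/\gamma^2}$, then $\mathbb E\,\mathsf{err}(\hat V)\ge1/3$ for some $f\in\mathcal F_\gamma$.*

*(b) If $n\le e^{cp}$, then for some $f\in\mathcal F_\gamma$, with probability at least $1/4$,*
$$\mathsf{err}(\hat V)\ge n^{-C}e^{-C\gamma^2p}.$$

Let $n_\star$ be the least sample size at which some learner has expected error at most $1/4$ on all of $\mathcal F_\gamma$. For $\sigma=O(1)$ and $C\log p/p\le\gamma^2\le c^2$, with $C$ large enough, the two theorems give
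$$\log n_\star=\Theta\big(\gamma^{-2}\log(\gamma^2p)\big).$$
Part (b) shows that the error $e^{-\Theta(\gamma^2p)}$ is also optimal as long as $n\le e^{O(\gamma^2p)}$.

Enforcing the certificate condition only on the training data, as in [5], does not give Theorem 4.1. Take $f(x)=-x$, let $\Gamma$ be the union of the segments $[0,\xi_i]$, and set
$$V(x)=\min\{\|x\|,\ \max\{1/2,\ 1-\operatorname{dist}(x,\Gamma)\}\}.$$
This $V$ has margin $1/4$ on the data, yet it is constant at distance more than $1/2$ from $\Gamma$. The $1/2$-neighborhood of each segment is covered by three balls of radius $3/4$, so $\mathsf{err}(V)\ge1-3n(3/4)^p$.

### 4.3 Process noise

Now let $dx_t=f(x_t)\,dt+\sigma p^{-1/2}d\mathsf B_t$ with $x_0\sim\mathcal D$, where $\mathsf B$ is a standard Brownian motion. Paths are observed exactly on $[0,T]$, and $\mathsf{err}$ is the violation probability along a new path. The Itô term does not involve $f$, so it can be included in $h_V$.

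**Theorem 4.3.** *There are $C,c>0$, depending only on $(L,T,\sigma,\gamma)$, and a learner with the following property. Suppose $f$ is $L$-Lipschitz, $f(0)=0$, and $f$ has a certificate with margin $\gamma$. Then $p^C\log(1/\delta)$ paths give $\mathsf{err}(\hat V)\le e^{-cp}$ with probability at least $1-\delta$.*

## 5 Infinite-Horizon Stability Results

We now remove the finite horizon, the excluded ball and the assumed margin. Fix $L,H,\lambda>0$ and $M\ge1$. Let $\mathcal C$ be the class of $C^2$ fields with
$$g(0)=0,\qquad\|Dg\|\le L,\qquad\|D^2g\|\le H.$$
Let $\mathcal S\subseteq\mathcal C$ consist of the fields satisfying $\|\varphi^g_t(x)\|\le Me^{-\lambda t}\|x\|$ for all $\|x\|\le1$ and $t\ge0$.

To $g\in\mathcal S$ we attach the certificates
$$V(x)=\int_0^\tau\|\varphi^g_s(x)\|^2ds,\qquad P(x)=\int_0^\tau D\varphi^g_s(x)^{\mathsf T}D\varphi^g_s(x)\,ds .$$
With $a=\tau e^{-2L\tau}$ and $b=\tau e^{2L\tau}$, they satisfy $a\|x\|^2\le V\le b\|x\|^2$ and $aI\preceq P\preceq bI$. We want the Lyapunov and contraction [15] inequalities to hold for the *true* system:
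$$\langle\nabla V,f\rangle\le-\tfrac12\|x\|^2,\qquad DP[f]+Df^{\mathsf T}P+P\,Df\preceq-\tfrac12I. \tag{5.1}$$

**Theorem 5.1.** *There are constants $C,c,r,\tau,T,J>0$, depending only on $(L,H,M,\lambda)$, and for each $\mathcal D$ a choice of $\rho$ and test functions, such that the following holds. Let $f\in\mathcal C$, and run (3.1) over $\mathcal S$ with*
$$n\ge p^C(1+\sigma^2)\log(1/\delta).$$
*With probability at least $1-\delta$:*

*(i) (Completeness.) If $f\in\mathcal S$, the program is feasible.*

*(ii) (Soundness.) Every solution satisfies (5.1) on all of $\mathbb B(r)$. It also satisfies (5.1) at $\varphi^f_t(\xi)$ for all $t\ge0$, for every $\xi\in X$ outside a set of $\mathcal D$-measure at most $e^{-cp}$.*

*With $C^p$ in place of $p^C$, and another choice of $\rho$ and test functions, the exceptional set is empty.*

Part (ii) does not assume that $f$ is stable. It concludes that
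$$\|\varphi^f_t(\xi)\|^2\le(b/a)e^{-t/(2b)}\|\xi\|^2\quad\text{for all }t\ge0$$
outside the exceptional set. The contraction inequality holds in every tangent direction, although the data contain no perturbed trajectories.

For a target violation probability $\varepsilon$, use the first version when $\varepsilon\ge e^{-cp}$ and the second otherwise. In every dimension, this takes $(p/\varepsilon)^{O(1)}(1+\sigma^2)\log(1/\delta)$ trajectories.

The Hessian bound, unlike the Lipschitz bound, depends on scale. A coordinatewise nonlinearity on $[-1,1]^p$ has $H$ of order $\sqrt p$ after rescaling, so such systems fall under Section 4 instead.

**Proposition 5.2.** *Let $X=\mathbb B(1)$. For suitable absolute $(L,H,M,\lambda)$, and any learner that sees $n\le e^{p/8}/2$ complete noiseless trajectories, there is $f\in\mathcal S$ with the following property. With probability at least $1/4$, the learned function fails to decrease strictly on a subset of $X$ of positive volume.*

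## 6 Conclusion

At fixed stability and smoothness constants, certifying all but exponentially few initial conditions takes polynomially many trajectories, while certifying all of them takes exponentially many. The main remaining question is computational, since (3.1) is a nonconvex search over a nonparametric class. We have also not optimized the exponent in Theorem 5.1, which our proof makes very large.

## References

1. B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
2. Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
3. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
4. P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
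5. N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani. Learning stability certificates from data. arXiv:2008.05952.
6. V. Bogachev. *Gaussian Measures*. AMS, 1998.
7. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
8. R. Freeman, P. Kokotović. *Robust Nonlinear Control Design*. Birkhäuser, 1996.
9. P. Giesl. Converse theorems on contraction metrics for an equilibrium. *J. Math. Anal. Appl.*, 2015.
10. P. Giesl, B. Hamzi, M. Rasmussen, K. Webster. Approximation of Lyapunov functions from noisy data. *J. Comput. Dyn.*, 2020.
11. L. Grüne. Computing Lyapunov functions using deep neural networks. arXiv:2005.08965.
12. H. Henneuse. On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355.
13. H. Khalil. *Nonlinear Systems*. Prentice Hall, 2002.
14. A. Koochakzadeh, J. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518.
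15. W. Lohmiller, J.-J. Slotine. On contraction analysis for non-linear systems. *Automatica*, 1998.
16. L. Rickard, A. Abate, K. Margellos. Data-driven certificate synthesis. arXiv:2502.05510.
17. C. Schötz, M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
18. T. Zhang, S. Tu, N. Boffi, J.-J. Slotine, N. Matni. Adversarially robust stability certificates can be sample-efficient. *L4DC*, 2022.

## A Proofs for Section 3

**The cube and the ball.** For the cube, take $\Psi_i(z)=p^{-1/2}(2\Phi(\sqrt p\,z_i)-1)$, where $\Phi$ is the standard normal distribution function.

For the ball, let $F$ be the distribution function of $\|z\|$. Put $R=F^{1/p}$ and $\Psi(z)=R(\|z\|)z/\|z\|$. Bounding the Gaussian density by its maximum gives $R(t)\le\sqrt e\,t$. The density is radially decreasing, so $tF'\le pF$. Hence $0\le R'\le R/t\le\sqrt e$, and $\Psi$ is 2-Lipschitz.

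**Proof of Lemma 3.1.** Each batch average has mean $m(f)$ and mean squared error at most $\rho^2/4$. It is therefore within $\rho$ of $m(f)$ with probability at least $3/4$. By Hoeffding's inequality, $f$ is consistent with probability at least $1-\delta$. Two consistent fields are within $\rho$ of a common batch average. ∎

## B Proofs for Section 4

For vector- or matrix-valued $F$, write $|F|_2=(\mathbb E\|F\|_F^2)^{1/2}$. Let $\Pi_k$ be the entrywise projection onto Hermite degree at most $k$. We identify functions on $X$ with their compositions with $\Psi$.

We use three standard facts [6] about a Gaussian vector of any dimension whose coordinates are independent $N(0,1/p)$.

- **(G1)** For Lipschitz $F$, $|F-\Pi_kF|_2^2\le\mathcal E(F)/k$, where $\mathcal E(F)=p^{-1}\sum_i|\partial_iF|_2^2$.
- **(G2)** A real $K$-Lipschitz function has variance at most $K^2/p$. It exceeds its mean by $t$ with probability at most $e^{-pt^2/(2K^2)}$.
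- **(G3)** A real polynomial $u$ of degree at most $k$ satisfies $(\mathbb Eu^4)^{1/2}\le3^k\,\mathbb Eu^2$.

**Lemma B.1.** *If $F:X\to\mathbb R^p$ is $K$-Lipschitz, then $\|F(\xi)\|\le|\Pi_kF|_2+4K/\sqrt k$ outside a set of measure $e^{-p/(2k)}$.*

*Proof.* The map $F\circ\Psi$ is $2K$-Lipschitz, so (G1) gives $\mathbb E\|F\|\le|\Pi_kF|_2+2K/\sqrt k$. Apply (G2) with $t=2K/\sqrt k$. ∎

### B.1 Proof of Theorem 4.1

Work on the event of Lemma 3.1, with $B=\Lambda$. Feasibility follows by taking $g=f$. For any solution $(g,V)$, put
$$R_t=\varphi^f_t-\varphi^g_t,\qquad Q_j=(R_{t_{j+1}}-R_{t_j})/\Delta,\qquad 0\le j<J.$$
The map $R_t$ is $2\Lambda$-Lipschitz. The map $Q_j$ is a time average of $\dot R_t$, so it is $2L\Lambda$-Lipschitz. Consistency gives $|\Pi_kR_{t_j}|_2\le2\rho$ and $|\Pi_kQ_j|_2\le4\rho/\Delta$. By Lemma B.1, outside a set of measure $2Je^{-p/(2k)}$,
$$\|R_{t_j}\|\le2\rho+\frac{8\Lambda}{\sqrt k},\qquad\|Q_j\|\le\frac{4\rho}\Delta+\frac{8L\Lambda}{\sqrt k}\qquad\text{for all }j<J.$$

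Both trajectories have speed at most $L\Lambda$, and their velocities are $L^2\Lambda$-Lipschitz in time. Thus for $t\in[t_j,t_{j+1}]$ and $x=\varphi^f_t(\xi)$,
$$\|f(x)-g(x)\|\le\|\dot R_t\|+L\|R_t\|\le\|Q_j\|+L\|R_{t_j}\|+4L^2\Lambda\Delta .$$
Since $1/(2L\sqrt k)\le\Delta\le1/(L\sqrt k)$, the right side is at most $30L\Lambda/\sqrt k\le\gamma/2$. Hence $h_V(x,f(x))\le-\gamma/2$ whenever $x\in\Omega$. ∎

### B.2 Proof of Theorem 4.2

We construct stable systems whose initial velocity cannot be distinguished from its negative.

Let $d=\lfloor p/2\rfloor$. Write $x=(s,y,x')$, where $s,y\in\mathbb R^d$ and $x'$ is a scalar or absent. Let $\hat s=s/\|s\|$ and $\mathsf Q=[-d^{-1/2},d^{-1/2}]^d$. Under $\mathcal D$, the direction $\hat s$ is uniform and independent of $(\|s\|,y,x')$. Fix an integer $k\ge16$ and put $\ell=k^{-1/2}$.

Let $G:\mathbb S^{d-1}\to\mathbb R^d$ be the centered Gaussian field with covariance $\langle s,s'\rangle^kI/d$. Call $s$ *regular* if $\|G(s')-G(s)\|\le(A/\ell)\|s'-s\|$ whenever $\|s'-s\|\le\ell$.

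**Lemma B.2.** *For an absolute constant $A\ge2$, each fixed $s$ is regular with probability at least $1-e^{-d}$.*

*Proof.* Rotate $s$ to the first basis vector and write $s'=(t,w)$. Comparing covariances, we may represent
$$G(s')=\sum_{j=0}^k\binom kj^{1/2}t^{k-j}G_j(w,\dots,w),$$
where the $G_j$ are independent tensors of order $j+1$ with i.i.d. $N(0,1/d)$ entries.

The inequality $1-\prod\rho_i\le\sum(1-\rho_i)$ holds for $\rho_i\in[-1,1]$. Sudakov–Fernique comparison with a sum of $j+1$ linear processes therefore gives $\mathbb E\|G_j\|\le j+1$ for the multilinear operator norm. By Gaussian concentration, $\|G_j\|\le3(j+1)$ for all $j$, except with probability $\sum_je^{-2d(j+1)^2}\le e^{-d}$.

If $r=\|s'-s\|\le\ell$, then $\|w\|\le r$ and $0\le1-t^k\le kr^2/2$. So on this event
$$\|G(s')-G(s)\|\le\frac r\ell\Big(\frac32+\sum_{j\ge1}\frac{3(j+1)}{\sqrt{j!}}\Big).\qquad∎$$

**The systems.** Let $U:\mathbb S^{d-1}\to\mathsf Q$ be $(A/\ell)$-Lipschitz. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,\infty)$. Define
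$$u(s)=\chi(\|s\|)U(\hat s),\qquad W(x)=\frac\ell{\sqrt d}\sum_iu_i(s)\sin\frac{\sqrt d\,y_i}\ell,\qquad v=(0,\nabla_yW,0).$$
The map $u$ is $O(1/\ell)$-Lipschitz and takes values in $\mathsf Q$. It follows that $W$ is $A_1$-Lipschitz for an absolute $A_1$, that $\|v\|\le1$, and that $v$ is $O(1/\ell)$-Lipschitz.

Let $A_2=A_1+1$ and $\pi(x)=x/\max\{\|x\|,1/4\}$. We add a radial correction in the manner of min-norm control [8]:
$$\beta=\big(\tfrac1{16}-\|v\|^2+A_2\langle\pi,v\rangle\big)_+,\qquad f_U=\ell\,(v-\beta\pi).$$
Then $f_U(0)=0$, and $f_U$ is $L$-Lipschitz for an absolute $L\ge1$. Take $\Lambda=e^L$. The direction $\hat s$ is constant along trajectories, so *a trajectory depends on $U$ only through the single value $U(\hat s)$*.

The function $V_U=(A_2\|x\|-W)/(2A_2)$ belongs to $\mathcal V$. To differentiate it along $f_U$, we may freeze $U$ at the value $U(\hat s)$, which makes $W$ smooth with $\|\nabla W\|\le A_1$. On $\Omega$ this gives
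$$2A_2\,D^+V_U(x;f_U)\le\ell\big(A_2\langle\pi,v\rangle-\|v\|^2-\beta\big)\le-\ell/16 .$$
Set $k=\lfloor(32A_2\gamma)^{-2}\rfloor$. Then $f_U\in\mathcal F_\gamma$, $k=\Theta(\gamma^{-2})$ and $d/k\ge\gamma^2p$. By the choice of $c$ and $C$, both $k$ and $d/k$ exceed any absolute constant we need.

**The correction usually vanishes.** Fix $w\in\mathsf Q$ with $\|w\|^2\ge1/2$. Let $v_w$ have $y$-coordinates $w_i\cos(\sqrt d\,y_i/\ell)$ and all other coordinates zero. Define
$$E_w=\big\{\|s\|\ge\tfrac12,\ \ \|v_w\|^2\ge\tfrac18,\ \ A_2|\langle\pi,v_w\rangle|\le\tfrac1{16}\big\}.$$
This event does not depend on $\hat s$, lies in $\Omega$, and equals $E_{-w}$. On it, $U(\hat s)=\pm w$ implies $f_U=\pm\ell v_w$.

We have $\mathcal D(E_w)\ge0.99$, by Chebyshev's inequality and the following three estimates.

- $\mathbb E\|s\|^2=d/(p+2)$, and $\|s\|$ has variance at most $4/p$.
- Each $y_i$ is symmetric and unimodal, hence a mixture of centered uniform variables. Its characteristic function therefore exceeds $-1/4$, and $\mathbb E\|v_w\|^2\ge3/16$. The function $\|v_w\|^2$ is $1/\ell$-Lipschitz, so its variance is at most $4k/p$.
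- The signs of the $y_i$ are independent given all magnitudes, so $\mathbb E\langle\pi,v_w\rangle^2\le1/d$.

**Part (a).** It suffices to treat $n\le(d/k)^{k/4}$. Let $U_0$ be the projection of $G$ onto $\mathsf Q$. It is $(A/\ell)$-Lipschitz on the regular points: use regularity for pairs within distance $\ell$, and $\|U_0\|\le1$ for the others. Extend it from these points by Kirszbraun's theorem, and project onto $\mathsf Q$ again, to obtain $U$.

Let $\hat s_1,\dots,\hat s_n$ be the training directions and $\hat s$ the direction of a test point $\xi$. Except with probability $(n+1)e^{-d}\le0.05$, we have $U=U_0$ at all of them. We may therefore analyze the experiment that uses $U_0$, at a cost of $0.05$.

Given the initial conditions, the data are a function of $(G(\hat s_i))_{i\le n}$. The mutual information between this vector and $G(\hat s)$ is $-\frac d2\log(1-q)$, where $q$ is the squared norm of the projection of $\hat s^{\otimes k}$ onto $\operatorname{span}\{\hat s_i^{\otimes k}\}$. Replacing $G(\hat s)$ by an independent copy thus changes probabilities by at most $\sqrt{dq}$. This is Pinsker's inequality when $q\le1/2$, and is trivial otherwise.

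Let $\Sigma$ be the second moment matrix of $\hat s^{\otimes k}$. Then
$$\mathbb Eq\le n\|\Sigma\|_F=n\big(\mathbb E\langle\hat s,\hat s_1\rangle^{2k}\big)^{1/2}\le n\big((2k-1)!!/d^k\big)^{1/2}\le(k/d)^{k/4}.$$
For $k\ge16$ and $d/k\ge16$, this gives $\mathbb E\sqrt{dq}\le0.1$.

After the replacement, $w=U_0(\hat s)$ is symmetric and independent of $(\hat V,\xi)$. A standard normal $Z$ has $\mathbb E\min\{Z^2,1\}>0.51$, so $\|w\|^2\ge1/2$ with probability at least $0.99$. By Rademacher's theorem, $\hat V$ is almost surely differentiable at $\xi$. By symmetry, with probability at least $0.99^2/2$ we have both $\xi\in E_w$ and $\langle\nabla\hat V(\xi),v_w\rangle\ge0$. This is a violation at time zero.

Hence some realization of $G$ gives expected error at least $0.49-0.1-0.05>1/3$.

**Part (b).** Let $\alpha=\max\{\ell,\sqrt{2\log(2n)/d}\}$, which is at most $1/4$ for small $c$. Write $\hat s^{(1)}$ for the first coordinate of $\hat s$. With $w=d^{-1/2}(1,\dots,1)$, set
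$$U^\pm(\hat s)=\pm\min\{1,(\hat s^{(1)}-\alpha)_+/\ell\}\,w .$$
Since $\mathbb P(\hat s^{(1)}>\alpha)\le e^{-d\alpha^2/2}\le1/(2n)$, the two systems produce identical data with probability at least $1/2$.

The density of $\hat s^{(1)}$ is at least $c'\sqrt d(1-t^2)^{d/2}$ for an absolute $c'>0$. Integrating over $[2\alpha,3\alpha]$ gives $\mathbb P(\hat s^{(1)}\ge2\alpha)\ge e^{-O(\alpha^2d)}$. On the intersection of this cap with $E_w$, the two velocities are opposite. So the two errors of any fixed $V$ sum to at least $0.99\,e^{-O(\alpha^2d)}$. Finally, $\alpha^2d=O(\gamma^2p+\log n)$, which proves (b) for one of the two systems. ∎

### B.3 Proof of Theorem 4.3

Call a drift *admissible* if it satisfies the hypotheses on $f$. Here $K$ denotes constants depending only on $(L,T,\sigma)$, and $\Delta=T/J$ is a small constant chosen at the end.

**A small net.** For admissible $g$, consider the Euler scheme
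$$x^g_0=\Psi(z_0),\qquad x^g_{j+1}=x^g_j+\Delta g(x^g_j)+\sigma\sqrt\Delta\,z_{j+1},$$
with independent $z_j\sim N(0,I/p)$. The map $F^g_j=(x^g_j,g(x^g_j))$ is $K$-Lipschitz in $(z_0,\dots,z_J)$, and $|F^g_j|_2\le K$. Its Jacobian has rank at most $2p$, so $\mathcal E(F^g_j)\le2K^2$.

By (G1), $F_j^g$ is within $K\sqrt\Delta$ of its projection onto degree $\lceil1/\Delta\rceil$. These projections lie in a bounded subset of a space of dimension $p^{O(1)}$. A volume argument gives a set $\mathcal N$ of admissible drifts, with $\log|\mathcal N|\le p^{O(1)}$, such that for every admissible $f$ some $g\in\mathcal N$ has $\max_j|F^f_j-F^g_j|_2\le K\sqrt\Delta$.

The Euler scheme has $L^2$ error at most $K\sqrt\Delta$. Hence this $g$ satisfies
$$q_j(g):=\mathbb E\|(f-g)(x_{t_j})\|^2\le K\Delta\qquad\text{for all }j.$$

**Selection.** Put $Y_j=(x_{t_{j+1}}-x_{t_j})/\Delta$. Its conditional mean given $x_{t_j}$ is within $K\sqrt\Delta$ of $f(x_{t_j})$ in $L^2$. So for each $g\in\mathcal N$, the observable
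$$\|g(x_{t_j})\|^2-2\langle g(x_{t_j}),Y_j\rangle$$
has mean within $K\sqrt\Delta$ of $q_j(g)-\mathbb E\|f(x_{t_j})\|^2$, and variance at most $K/\Delta$.

Medians of means estimate all these means to accuracy $\sqrt\Delta$, with probability $1-\delta$, from $K\Delta^{-2}\log(J|\mathcal N|/\delta)$ paths. For each $j$, subtract the smallest estimate over $\mathcal N$. Choose $\hat g$ to minimize the largest resulting excess over $j$. Then $q_j(\hat g)\le K\sqrt\Delta$ for all $j<J$.

**Uniformity in time.** The process $Z_t=\|(f-\hat g)(x_t)\|$ now satisfies $\mathbb EZ_t\le K\Delta^{1/4}$ for all $t\le T$. Divide $[0,T]$ into intervals of length of order $\Delta^{1/5}$. On each, the oscillation of $Z$ has fourth moment at most $K\Delta^{2/5}$. Summing over the endpoints and over these fourth moments gives $\mathbb E\max_tZ_t\le K\Delta^{1/20}$. Choose $\Delta$ to make this at most $\gamma/4$.

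By Grönwall's inequality, $\max_tZ_t$ is $K$-Lipschitz in $(z_0,\mathsf B/\sqrt p)$ for the Cameron–Martin norm. Gaussian concentration gives $\mathbb P(\max_tZ_t>\gamma/2)\le e^{-cp}$. Output any certificate of $\hat g$ with margin $\gamma$. ∎

## C Proofs for Section 5

Applying Lemma B.1 to a Jacobian in Frobenius norm would lose a factor $\sqrt p$. The next lemma avoids this loss.

**Lemma C.1.** *Let $A:X\to\mathbb R^{p\times p}$ be bounded by $K$ and $K$-Lipschitz, both in operator norm. Outside a set of measure $e^{-p/(2k)}$,*
$$\|A(\xi)\|\le2\cdot3^k|\Pi_{2k}A|_2+9Kk^{-1/4}.$$

*Proof.* Let $S=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}\circ\Psi$. It is $2K$-Lipschitz, and $\lambda_{\max}(S)=\|A\|$. Put $\epsilon=3Kk^{-1/4}$. Let $\mu(z)>\lambda_{\max}(S)$ be the unique number for which $G=(\mu I-S)^{-1}$ satisfies $\operatorname{tr}G^2=2p/\epsilon^2$. Set $U=\epsilon G/\sqrt{2p}$, so that $\|U\|_F=1$.

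By Cauchy–Schwarz, $\operatorname{tr}G\le2p/\epsilon$. Hence
$$\operatorname{tr}(USU)=\mu-\frac{\epsilon^2}{2p}\operatorname{tr}G\ge\|A\|-\epsilon. \tag{C.1}$$

Next we show that $U$ is close to a polynomial of low degree. By Weyl's inequalities, $\mu$ is $2K$-Lipschitz. So $N=\mu I-S$ is $4K$-Lipschitz, and $U$ is Lipschitz because $G$ is bounded. At a point of differentiability, fix an orthonormal eigenbasis $v_j$ of $G$, with eigenvalues $\psi_j$. Since $\partial_iG=-G(\partial_iN)G$,
$$\sum_i\|\partial_iU\|_F^2=\frac{\epsilon^2}{2p}\sum_{j,l}\psi_j^2\psi_l^2\sum_i\langle v_j,(\partial_iN)v_l\rangle^2 .$$
The inner sum is the squared gradient of a real $4K$-Lipschitz function, so it is at most $16K^2$. Therefore $\mathcal E(U)\le32K^2/\epsilon^2$. By (G1), the symmetric matrix polynomial $W=\Pi_kU$ satisfies $|W|_2\le1$ and $|U-W|_2\le6K/(\epsilon\sqrt k)$.

The entries of $W^2$ have degree at most $2k$. Using $\|S\|\le K$, we obtain
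$$\mathbb E\operatorname{tr}(USU)\le\frac{12K^2}{\epsilon\sqrt k}+\mathbb E\operatorname{tr}(W^2\,\Pi_{2k}S).$$
By Minkowski's inequality and (G3),
$$|W^2|_2\le(\mathbb E\|W\|_F^4)^{1/2}\le\sum_{j,l}(\mathbb EW_{jl}^4)^{1/2}\le3^k .$$
Together with (C.1), this gives $\mathbb E\|A\|\le7Kk^{-1/4}+\sqrt2\cdot3^k|\Pi_{2k}A|_2$. Apply (G2) with $t=2K/\sqrt k$. ∎

**Lemma C.2.** *Fix $T,\eta>0$. There are $C,c,J$, depending only on $(L,H,T,\eta)$, and a choice of $\rho$ and test functions, such that the following holds with probability at least $1-\delta$ when $f\in\mathcal C$ and $n\ge p^C(1+\sigma^2)\log(1/\delta)$. The field $f$ is consistent. For every consistent $g\in\mathcal C$, every $\xi$ outside a set of measure $e^{-cp}$, and every $t\le T$, the point $x=\varphi^f_t(\xi)$ satisfies*
$$\|x-\varphi^g_t(\xi)\|\le\eta,\qquad\|f(x)-g(x)\|\le\eta,\qquad\|Df(x)-Dg(x)\|\le\eta. \tag{C.2}$$
*With $C^p$ in place of $p^C$, another choice makes the exceptional set empty.*

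*Proof.* **Reduction to grid times.** Define $R_t$ and $Q_j$ as in Section B.1. By the first and second variational equations, the four maps $R_t,\dot R_t,DR_t,D\dot R_t$ are bounded by $K$ and are $K$-Lipschitz in $\xi\in X$ and in $t\le T$. Here $K\ge1$ depends only on $(L,H,T)$.

Suppose all four have norm at most $\eta_1\le1$ at $(t,\xi)$. Then $\|(f-g)(x)\|\le(1+L)\eta_1$. Also
$$(Df-Dg)(x)\,D\varphi^f_t=D\dot R_t-Dg(x)\,DR_t-\big(Dg(x)-Dg(\varphi^g_t(\xi))\big)D\varphi^g_t .$$
Since $\|(D\varphi^f_t)^{-1}\|\le e^{LT}$, (C.2) follows for a small enough constant $\eta_1$.

Choose $J$ with $K\Delta\le\eta_1/2$. It now suffices to show
$$\|F(\xi)\|\le\eta_1/2,\qquad\|DF(\xi)\|\le\eta_1/2 \tag{C.3}$$
for the $2J$ maps $F\in\{R_{t_j},Q_j:0\le j<J\}$. Each such $F$, and its Jacobian, is bounded by $K$ and $K$-Lipschitz. On the event of Lemma 3.1, with $B=e^{LT}$, every test function $e$ satisfies $\|\mathbb E[eF]\|\le\rho_1:=2\rho(1+2/\Delta)$.

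**Moments of the Jacobian.** For $0<\kappa<1/p$, put $X_\kappa=(1-p\kappa)X$. Then $X_\kappa+\mathbb B(\kappa)\subseteq X$ and $\mathcal D(X\setminus X_\kappa)\le p^2\kappa$.

Start from a base family of $N_0$ test functions. For each base function $e$, add $e^0=e\mathbf 1_{X_\kappa}$ and its translates $e^l=e^0(\cdot-\kappa u_l)$, where $u_1,\dots,u_p$ is the standard basis. Because $\mathcal D$ is uniform, these have $L^2$ norm at most one, and $\mathbb E[e^lF]=\mathbb E[e^0(\xi)F(\xi+\kappa u_l)]$. Comparing $\partial_lF$ with its difference quotient gives
$$\|\mathbb E[e\,\partial_lF]\|\le Kp\sqrt\kappa+K\kappa+2\rho_1/\kappa .$$
So for any $\rho_2\in(0,1)$ we can choose $\kappa$ and $\rho$, with $1/\rho$ polynomial in $p/\rho_2$, such that every base function satisfies
$$\|\mathbb E[eF]\|\le\rho_2,\qquad\|\mathbb E[e\,DF]\|_F\le\rho_2 .$$
The sample size required by Lemma 3.1 is then $(1+\sigma^2)\log(1/\delta)$ times a polynomial in $p$, $N_0$ and $1/\rho_2$.

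**First base family.** Choose a constant $k$ with $9Kk^{-1/4}\le\eta_1/4$. Take the Hermite functions of degree at most $2k$, and let $\rho_2=\eta_1/(8\cdot3^k\sqrt{N_0})$. Then $|\Pi_{2k}F|_2$ and $|\Pi_{2k}DF|_2$ are at most $\eta_1/(8\cdot3^k)$.

Lemmas B.1 and C.1 give (C.3) outside a set of measure $4Je^{-p/(2k)}$. This is at most $e^{-p/(4k)}$ once $p$ exceeds a constant $p_0$. Both $N_0$ and $1/\rho_2$ are polynomial in $p$.

**Second base family.** Let $\eta_2=\eta_1/(8K)$. Cover $X$ by at most $(3/\eta_2)^p$ cells $X\cap(x+\mathbb B(\eta_2))$ with $x\in X$. Each cell contains $x+\frac{\eta_2}2(X-x)$, so it has measure at least $(\eta_2/2)^p$.

Take the $L^2$-normalized indicators of the cells, and let $\rho_2=\frac{\eta_1}4(\eta_2/2)^{p/2}$. The averages of $F$ and $DF$ over each cell then have norm at most $\eta_1/4$. Lipschitz continuity gives (C.3) on all of $X$.

This proves the last claim of the lemma. It also proves the first claim for $2\le p\le p_0$, after increasing $C$. ∎

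### C.1 Proof of Theorem 5.1

All constants below depend only on $(L,H,M,\lambda)$.

**Step 1: the certificates tolerate model error.** Let $g\in\mathcal S$ and $\mathcal R=\bigcup_{t\ge0}\varphi^g_t(\mathbb B(1))$. For $x\in\mathcal R$ we have $\|\varphi^g_t(x)\|\le Me^{-\lambda t}\min\{1,\|x\|\}$. Differentiating at the origin gives $\|e^{tDg(0)}\|\le Me^{-\lambda t}$. Moreover $\|Dg(\varphi^g_t(x))-Dg(0)\|\le HMe^{-\lambda t}$. Variation of constants and Grönwall's inequality give
$$\|D\varphi^g_t(x)\|\le Me^{HM^2/\lambda}e^{-\lambda t}\qquad(x\in\mathcal R).$$

Choose $\tau$ so that the right side equals $1/4$ at $t=\tau$. The first two derivatives of $\varphi^g_\tau$ are bounded by constants. Hence, on the closed $\eta_0$-neighborhood $\mathcal O$ of $\mathcal R$, for a constant $\eta_0>0$,
$$\|D\varphi^g_\tau(x)\|\le\tfrac12,\qquad\|\varphi^g_\tau(x)\|\le\tfrac12\|x\|.$$
For the second bound, points with $\|x\|\le1$ already lie in $\mathcal R$, and the others satisfy $\|\varphi^g_\tau(x)\|\le1/4+e^{L\tau}\eta_0$.

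Differentiating $V$ and $P$ along the flow of $g$ gives, on $\mathcal O$,
$$\langle\nabla V,g\rangle=\|\varphi^g_\tau(x)\|^2-\|x\|^2\le-\tfrac34\|x\|^2,$$
$$DP[g]+Dg^{\mathsf T}P+P\,Dg=(D\varphi^g_\tau)^{\mathsf T}D\varphi^g_\tau-I\preceq-\tfrac34I .$$
We also have $\|\nabla V\|\le2b\|x\|$, $\|P\|\le b$, and $\|DP[v]\|\le b'\|v\|$ for a constant $b'$. Put $\theta=1/(4b'+8b)$. Then (5.1) holds at every $x\in\mathcal O$ at which
$$\|f(x)-g(x)\|\le\theta\min\{1,\|x\|\},\qquad\|Df(x)-Dg(x)\|\le\theta. \tag{C.4}$$

**Step 2: choice of horizon.** Set $r=\min\{1,\theta/(8H)\}$ and $r_0=\frac r2\sqrt{a/b}$. Choose $T$ with $Me^{-\lambda T}\le r_0/2$, and apply Lemma C.2 with
$$\eta=\min\{\eta_0,\ r_0/2,\ \theta r/2\}.$$
Since $f$ is consistent, (i) follows.

**Step 3: the neighborhood of the origin.** Let $g\in\mathcal S$ be consistent, and let $\xi$ lie outside the exceptional set. Such points exist because $e^{-cp}<1$. By (C.2), the point $x_T=\varphi^f_T(\xi)$ has norm at most $r_0$. For every $x\in\mathbb B(r)$,
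$$\|D(f-g)(x)\|\le\|D(f-g)(x_T)\|+4Hr\le\theta .$$
Since $f(0)=g(0)=0$, this also gives $\|(f-g)(x)\|\le\theta\|x\|$. So (C.4), and with it (5.1), holds throughout $\mathbb B(r)$.

**Step 4: all times.** For $t\le T$, the trajectory lies in $\mathcal O$. Where it is outside $\mathbb B(r)$, (C.2) implies (C.4). Where it is inside, Step 3 applies.

At time $T$ we have $V(x_T)\le br_0^2<ar^2$. The function $V$ is nonincreasing along trajectories in $\mathbb B(r)$, and is at least $ar^2$ on the boundary. The trajectory therefore stays in $\mathbb B(r)$ for all $t\ge T$. This proves (ii).

The final claim follows from the same argument with the second version of Lemma C.2. ∎

### C.2 Proof of Proposition 5.2

Let $\chi$ be a smooth radial bump with values in $[0,1]$, centered at $\frac34u_1$. Take it equal to 1 within distance $1/8$ and to 0 beyond distance $1/5$. Set
$$f^\pm(x)=-(1-\chi(x))\,x\pm\chi(x)\,u_2 .$$
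The first two derivatives of $f^\pm$ are bounded by absolute constants, and $\mathbb B(1)$ is invariant.

In $\mathbb B(1)\cap\{x_1\ge1/2\}$, the function $4x_1\mp x_2$ takes values in $[1,5]$ and has time derivative at most $-1$. So every trajectory leaves this cap within time 4. It never returns, because $|x_1|$ is nonincreasing, and outside the cap $f^\pm=-x$. Hence $f^\pm\in\mathcal S$ with $M=2e^4$ and $\lambda=1$.

The cap lies in a ball of radius $\sqrt3/2$, so its measure is at most $e^{-p/8}$. With probability at least $1/2$, no training trajectory starts in it, and the two systems give identical data. Near $\frac34u_1$ their velocities are $\pm u_2$, so any locally Lipschitz output fails on a set of positive volume for at least one of them. Thus for one of the two systems the learner fails with probability at least $1/4$. ∎
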